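# SPURIOUS MAXIMA OF MIXTURE LIKELIHOODS: WHEN EXTRA COMPONENTS DO NOT HELP

Claude

*Autonomous unpublished manuscript*

It is shown that a correctly specified mixture likelihood can have a spurious local maximum which survives the addition of any number of components. This occurs in every smooth family with a parameter of dimension $d\ge2$ whose parameter derivatives through order five are linearly independent, including the normal location family. In the plane, six support points suffice for such a maximum. On a compact convex parameter space, the phenomenon occurs for an open dense set of true mixing distributions, and it persists in large samples. For normal location mixtures these maxima capture the EM algorithm from open sets of starting values, and their worst Kullback–Leibler loss is of exact order $d$. At the population level there are no such interior maxima in one-parameter exponential families with infinite support, or in normal families with free variances. The construction rests on quintic polynomials which support the moment cone locally but not globally.

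*Key words and phrases.* Mixture, local maximum, overparametrization, EM algorithm, moment cone.

**1. Introduction.** A mixture log likelihood is concave in the mixing distribution. It is usually maximized over the weights and locations of $m$ components, and in these it is not concave. One might expect the distinction to vanish for large $m$, at least when the model is right and the data are plentiful. This paper shows that the expectation fails as soon as the component parameter has dimension two. The reason is geometric: a hyperplane can touch the likelihood surface from one side at several points and still cut through the convex hull of that surface.

Let $\{f_\theta:\theta\in\Omega\}$ be densities with respect to a sigma-finite measure $\nu$, where $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. Let $\mathscr M$ be the probability measures on $\Omega$, with the weak topology. Write $\delta(\theta)$ for a point mass and $f_Q=\int f_\theta\,dQ(\theta)$. Given a data distribution $P$, put

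$$\ell(Q)=\int\log f_Q\,dP,\qquad D(\theta;Q)=\int\frac{f_\theta}{f_Q}\,dP-1 .$$

When $P$ is an empirical distribution, these are $1/n$ times the log likelihood and the gradient function of Lindsay (1983). When $P$ has density $p=f_{Q^*}$, we call $\ell$ the *population likelihood* of $Q^*$. It is maximized by $Q^*$, and the residual

$$\Delta(Q)=\ell(Q^*)-\ell(Q)=\int p\log(p/f_Q)\,d\nu$$

is a Kullback–Leibler divergence.

Lindsay proved that $Q$ is a global maximum exactly when $D(\cdot\,;Q)\le0$. In his Sections 6 and 7 he considered raising $m$ until the fit stops changing, and suggested the curvature of $D$ at the support points as a quick check on the result. The same curvature decides whether a component can profitably be split (Rose, Gurewitz and Fox, 1990; Fukumizu, Akaho and Amari, 2003). The question here is whether these local tests can be deceived when the model is correct.

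For normal mixtures with equal weights and the correct number of components, Jin et al. (2016) answered a question of Srebro (2007) by exhibiting arbitrarily bad local maxima. Much subsequent work shows that extra components help. Xu, Fazel and Du (2024) proved global convergence of gradient EM when the truth is a single normal distribution. Zhou et al. (2025) treated well separated truths and random starts. Yan, Wang and Rigollet (2024) studied a gradient flow started from a mixing distribution with full support. For univariate normal mixtures with free weights, arXiv:2612.34252 (2026, Theorem 3.4) shows that every local maximum of the population likelihood is global once $m$ is at least the true number of components.

That last theorem has no extension to any higher dimension, however large $m$ is taken. Under smoothness and linear independence conditions stated in Section 2, and for $d\ge2$, Section 4 constructs a true finite mixture with a single spurious maximum that serves for all large $m$. Section 5 shows that such maxima occur for an open dense set of truths and persist in samples. For normal location mixtures, Section 6 shows that they capture EM, and Section 7 determines the order of the worst loss. Section 8 treats two classes of families in which they cannot occur.

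We use the familiar principle that the likelihood of closely spaced components is governed by moments (Lindsay, 1989; Katsevich and Bandeira, 2023). Fan et al. (2023) used it to find spurious maxima when the components are confined to one group orbit. The new ingredients are the polynomials of Section 3 and their exact realization as limits of gradient functions.

**2. Geometry of local maxima.** Two conditions on the family will be used.

**(R)** For each $x$, the map $\theta\mapsto f_\theta(x)$ has six continuous derivatives. There are finite measurable functions $h,H>0$ with $\int H^2/h\,d\nu<\infty$ such that $f_\theta\ge h$ and $|\partial^\alpha f_\theta|\le H$ for $\theta\in\Omega$ and $|\alpha|\le6$.

**(I)** For distinct interior points $c_1,\dots,c_k$ of $\Omega$, the functions $\partial^\alpha f_{c_i}$, $|\alpha|\le5$, are linearly independent modulo null sets.

Condition (R) is assumed throughout, except in Theorem 8.2. To keep $\ell$ finite we replace $\log f_Q$ by $\log(f_Q/H)$, which changes no likelihood difference. The integrands of $\ell$, of $D+1$ and of the derivatives of $D$ are then bounded by $H/h$. Hence all these functions are continuous on $\Omega\times\mathscr M$. Condition (I) is a higher order form of the strong identifiability of Chen (1995).

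EXAMPLE 1. The normal location family $N(\theta,I_d)$ and the multivariate Student location families satisfy (R) for every $\Omega$. So do products of Poisson densities when $\Omega\subset(0,\infty)^d$. They also satisfy (I). Indeed, on taking Fourier transforms or generating functions, a linear relation among the derivatives becomes an exponential polynomial that vanishes on an open set.

The following is a local form of Lindsay's Theorem 4.1.

THEOREM 2.1. *Let $Q$ have finite support in the interior of $\Omega$. The following are equivalent.*

(a) *$D(\theta;Q)\le0$ in a neighborhood of the support of $Q$.*

(b) *$Q$ maximizes $\ell$ among all mixing distributions carried by some neighborhood of its support.*

(c) *For each $\theta$ in a neighborhood of the support, $\ell((1-t)Q+t\delta(\theta))\le\ell(Q)$ for all small $t>0$.*

PROOF. Since $\log y\le y-1$, we have $\ell(Q')-\ell(Q)\le\int D(\theta;Q)\,dQ'(\theta)$. Thus (a) implies (b), and (b) clearly implies (c). The right derivative at $t=0$ of the function in (c) is $D(\theta;Q)$, so (c) implies (a). □

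We call $Q$ a *trap* if it satisfies these conditions but does not maximize $\ell$ over $\mathscr M$. Since $\int D(\theta;Q)\,dQ=0$, both $D$ and its gradient vanish on the support of a trap. The trap is *strict* if the Hessian $\nabla^2D$ is negative definite at every support point.

Suppose a trap $Q$ has $J$ support points, and let $m\ge J$. Write $Q=\sum_{k=1}^m\pi_k\delta(\theta_k)$ in any way with the $\theta_k$ in its support. By (b), this is a local maximum of the $m$-component likelihood in the usual parameters. For $m>J$ it is not a global maximum, because a point with $D>0$ can be added. No splitting of components into nearby ones improves it.

EXAMPLE 2. Traps are easy to produce from arbitrary data. In the univariate normal location family with $\Omega=[-5,5]$, take a sample of 98 zeros and the values $\pm5$. For $Q=\delta(0)$,

$$D(\theta;Q)=e^{-\theta^2/2}(0.98+0.02\cosh5\theta)-1 .$$

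Thus $D''(0)=-1/2$, while $D(5)>0$. This works because the sample variance is less than one, which is impossible for a normal location mixture. The difficulty is to find a trap when $P$ belongs to the model.

**3. Local support of the moment cone.** Let $\Pi$ be the polynomials on $\mathbb R^d$ of degree at most five, and let $N=\binom{d+5}{5}$ be its dimension.

LEMMA 3.1. *For each $d\ge2$ there are a finite set $S\subset\mathbb R^d$ and a polynomial $q\in\Pi$ such that*

(i) *at each point of $S$, $q=0$, $\nabla q=0$ and $\nabla^2q$ is positive definite;*

(ii) *no nonzero member of $\Pi$ is nonnegative on $\mathbb R^d$ and zero on $S$;*

(iii) *the evaluations at the points of $S$ are linearly independent on $\Pi$.*

*For $d=2$ the set $S$ has six points.*

No such pair exists on the line. There, (i) makes $q$ divisible by $\prod_{a\in S}(t-a)^2$, and this product violates (ii).

PROOF. The basic examples are built from

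$$g(t)=(t-3)^2(t+4)^2(t+6)=t^5+8t^4-11t^3-162t^2+864,$$

which has nondegenerate local minima at $3$ and $-4$. We shall use the following observation.

(∗) A nonnegative polynomial in one variable, of degree at most four, which vanishes at $3$ and $-4$ and has no linear term, is zero.

Indeed, it is a multiple of $(t^2+t-12)^2$, whose linear coefficient is $-24$. Note also that a nonnegative member of $\Pi$ has degree at most four.

*The plane.* Identify $\mathbb R^2$ with $\mathbb C$, and let the group generated by $z\mapsto e^{2\pi i/3}z$ and $z\mapsto\bar z$ act on it. Let $S$ be the union of the orbits of $3$ and $-4$, so that $S$ consists of two concentric triangles. Put

$$q(z)=8|z|^4-162|z|^2+864+(|z|^2-11)\operatorname{Re}z^3 .$$

This polynomial is invariant and equals $g$ on the real axis. By reflection symmetry, at $t=3$ and $t=-4$ its gradient vanishes and its Hessian is diagonal. On the circle $z=te^{i\varphi}$ it is a constant plus $(t^2-11)t^3\cos3\varphi$. The coefficient equals $-54$ at $t=3$ and $-320$ at $t=-4$, so the second derivative in $\varphi$ is positive at $\varphi=0$. This proves (i).

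Suppose $R\in\Pi$ is nonnegative and vanishes on $S$. Its average $\bar R$ over the group has the same properties and is a combination of $1$, $|z|^2$, $\operatorname{Re}z^3$ and $|z|^4$. On the real axis these are $1,t^2,t^3,t^4$, so (∗) gives $\bar R=0$. Since $R\ge0$, it follows that $R=0$, which is (ii). Any six distinct points satisfy (iii).

*Three dimensions.* Use the group generated by permutations of the coordinates and even numbers of sign changes. Let $S$ be the union of the orbits of $(3,3,3)$, $(-4,-4,-4)$ and $(\sqrt{32},0,0)$. With $r^2=t_1^2+t_2^2+t_3^2$ and $E=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2$, put

$$q=81(r^2-32)^2+13E+32\,t_1t_2t_3(r^2-33).$$

On the diagonal, $q(t,t,t)=96g(t)$. Permutation symmetry shows that the two diagonal points are critical, with Hessians that split into a part along the diagonal and a part orthogonal to it. On the sphere $r^2=3t^2$ near $(t,t,t)$, at distance $\sigma$ from the diagonal,

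$$t_1t_2t_3=t^3-t\sigma^2+O(\sigma^3),\qquad E=3t^4-2t^2\sigma^2+O(\sigma^3).$$

The coefficient of $\sigma^2$ in $q$ is therefore $-26t^2-96t(t^2-11)$. This equals $342$ at $t=3$ and $1504$ at $t=-4$. At $(\sqrt{32}+a,b,c)$ the expansion of $q$ begins with

$$10368a^2+416(b^2+c^2)-32\sqrt{32}\,bc,$$

which is positive definite. This proves (i).

For (ii), the average $\bar R$ is a combination of $1,r^2,t_1t_2t_3,r^4,E$. By (∗) it vanishes on the diagonal, so it is a multiple of $r^4-3E$. It also vanishes at $(\sqrt{32},0,0)$, and hence is zero.

*Higher dimensions.* If $(S,q)$ and $(S',q')$ satisfy (i) and (ii), so does $(S\times S',\,q(t)+q'(t'))$. For (ii), apply the property first to $R(\cdot,t')$ with $t'\in S'$, and then to $R(t,\cdot)$ with $t$ arbitrary. Every $d\ge2$ is a sum of twos and threes.

Finally, to obtain (iii), consider the probability measures on $S$ that agree on $\Pi$ with the uniform one, and choose one with minimal support. A linear relation among its evaluations would allow a point to be deleted, so that support satisfies (iii). It inherits (i). It also inherits (ii), since a nonnegative $R$ vanishing there has uniform average zero on $S$. □

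Fix such a set $S=\{a_1,\dots,a_J\}$, so that $J\le N$, and let $\mu$ be the uniform distribution on it. By the usual duality for moment problems (Karlin and Studden, 1966), property (ii) places $\mu$ in the interior of the moment cone.

LEMMA 3.2. *There is a probability measure $\lambda$ which agrees with $\mu$ on $\Pi$ and whose support $T$ has at most $2N$ points. Moreover, $T$ carries signed measures $\sigma_\alpha$, $|\alpha|\le5$, with $\int t^\beta d\sigma_\alpha=1_{\{\alpha=\beta\}}$ for $|\beta|\le5$.*

PROOF. Let $C$ be the convex cone generated by point evaluations in the dual of $\Pi$. A supporting hyperplane of $C$ at $\mu$ would be a polynomial violating (ii). Hence $\mu$ is interior to $C$.

Choose a set $T_0$ of $N$ points whose evaluations form a basis of the dual. For small $\varepsilon>0$, the functional $\mu-\varepsilon\sum_{\tau\in T_0}\delta(\tau)$ belongs to $C$. By Carathéodory's theorem it is represented by a nonnegative measure on at most $N$ points. Adding back $\varepsilon\sum_{\tau\in T_0}\delta(\tau)$ gives $\lambda$, and the $\sigma_\alpha$ may be taken on $T_0$. □

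**4. Existence of traps.** We now place a small copy of $\mu$ and a small copy of $\lambda$ at each of several centers. The copies of $\mu$ form the fit and the copies of $\lambda$ form the truth. Their moments nearly agree, and we adjust the discrepancy so that $D$ looks like $-q$ near each center.

THEOREM 4.1. *Let $d\ge2$ and assume* (R) *and* (I). *Let $Q_0=\sum_{i=1}^kw_i\delta(c_i)$ have $k$ support points, all interior to $\Omega$. Every neighborhood of $Q_0$ contains distributions $Q^*$ and $Q$, with at most $2kN$ and $kN$ support points respectively, such that $Q$ is a strict trap for the population likelihood of $Q^*$. If $d=2$ and $k=1$, then $Q$ can be taken to have six support points.*

PROOF. *Step 1: a nondegenerate system of equations.* By (iii), there are $e_1,\dots,e_J\in\Pi$ with $e_j(a_l)=1_{\{j=l\}}$. Introduce variables $\xi=(t_{ij},b_{ij})$, where $t_{ij}\in\mathbb R^d$ and $b_{ij}\in\mathbb R$ for $i\le k$, $j\le J$. Set

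$$q_i^\xi=-q+\sum_jb_{ij}e_j,\qquad \Phi(\xi)=\big(q_i^\xi(t_{ij}),\ \nabla q_i^\xi(t_{ij})\big)_{i,j}.$$

The map $\Phi$ vanishes at the point $\xi_0$ given by $t_{ij}=a_j$, $b_{ij}=0$. Its Jacobian there is block triangular, with diagonal blocks the identity and the matrices $-\nabla^2q(a_j)$. It is therefore nonsingular.

Let $\mu_i^\xi$ be uniform on $t_{i1},\dots,t_{iJ}$. The measure

$$\lambda_i^\xi=\lambda+\sum_\alpha\Big(\int t^\alpha\,d(\mu_i^\xi-\mu)\Big)\sigma_\alpha$$

is carried by $T$ and agrees with $\mu_i^\xi$ on $\Pi$. Choose a closed ball $\Xi$ about $\xi_0$ so small that:

- $\Phi$ is a homeomorphism of $\Xi$ onto a neighborhood of zero;
- for each $i$ the $t_{ij}$ are distinct, and the matrices $\nabla^2q_i^\xi(t_{ij})$ are negative definite, uniformly on $\Xi$;
- each weight of $\lambda_i^\xi$ is at least half the corresponding weight of $\lambda$.

All estimates below are uniform in $\xi\in\Xi$ as $s\downarrow0$.

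*Step 2: the fit and the truth.* Write $[\rho]_i$ for the image of a measure $\rho$ under $t\mapsto c_i+st$. For a vector $z=(z_{i\alpha})$, with $i\le k$ and $|\alpha|\le5$, define

$$Q=\sum_iw_i[\mu_i^\xi]_i,\qquad Q^*=\sum_i\Big[w_i\lambda_i^\xi+\sum_\alpha s^{-|\alpha|}z_{i\alpha}\sigma_\alpha\Big]_i .$$

For small $s$ all these points are interior to $\Omega$. The measure $Q$ is a probability measure, while for the moment $Q^*$ is only a signed measure. Put

$$f=f_Q,\qquad p=f_{Q^*},\qquad u_{i\alpha}=\partial^\alpha f_{c_i}/\alpha!,\qquad \langle u,v\rangle=\int\frac{uv}{f}\,d\nu .$$

For $t$ in a bounded set, Taylor's theorem gives

$$f_{c_i+st}=\sum_{|\alpha|\le5}s^{|\alpha|}t^\alpha u_{i\alpha}+O(s^6H).\tag{4.1}$$

The first two $t$-derivatives of the remainder are also $O(s^6H)$. Integrating (4.1) against the measures that define $Q^*-Q$, we obtain

$$p-f=\sum_{i,\alpha}z_{i\alpha}u_{i\alpha}+R_0+R_1z .\tag{4.2}$$

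Here $R_0=O(s^6H)$ does not depend on $z$, and $R_1z=O(s|z|H)$ is linear in $z$.

Let $q^\xi_{i\alpha}$ be the coefficient of $t^\alpha$ in $q_i^\xi$. We choose $z$ to solve the linear equations

$$\langle u_{i\alpha},\,p-f\rangle=s^{11-|\alpha|}q^\xi_{i\alpha},\qquad i\le k,\ |\alpha|\le5.\tag{4.3}$$

By (4.2), the matrix of this system is the Gram matrix of the $u_{i\alpha}$ plus $O(s)$. Since $f\le H$, that Gram matrix dominates the fixed Gram matrix formed with weight $1/H$, which is positive definite by (I). The constant terms of the system are $O(s^6)$.

Thus (4.3) has a unique solution, and $z=O(s^6)$. The solution is continuous in $\xi$ by dominated convergence. It follows that $s^{-|\alpha|}z_{i\alpha}=O(s)$, so $Q^*$ is a positive measure for small $s$. It also follows that $p-f=O(s^6H)$.

*Step 3: the gradient function.* Put $D(\theta)=\int f_\theta\,p/f\,d\nu-1=\langle f_\theta,p-f\rangle$. Substituting (4.1) and (4.3),

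$$s^{-11}D(c_i+st)=q_i^\xi(t)+O(s).\tag{4.4}$$

This holds together with the first two derivatives in $t$, uniformly on bounded sets.

Define $\Phi_s$ in the same way as $\Phi$, but with the left side of (4.4) in place of $q_i^\xi$. Then $\Phi_s$ is continuous on $\Xi$, and $\Phi_s=\Phi+O(s)$. Take a closed ball $B\subset\Phi(\Xi)$ centered at zero. For small $s$, the map $y\mapsto y-\Phi_s(\Phi^{-1}(y))$ sends $B$ into itself. Brouwer's theorem gives a $\xi\in\Xi$ with $\Phi_s(\xi)=0$.

For this $\xi$, both $D$ and $\nabla D$ vanish at every support point of $Q$. By (4.4), the Hessian is negative definite there. Furthermore,

$$0=\int D\,dQ=\int p\,d\nu-1,$$

so $Q^*$ is a probability measure and $D=D(\cdot\,;Q)$ for its population likelihood. Since $D$ is not identically zero, $p\ne f$ and $\Delta(Q)>0$. Hence $Q$ is a strict trap. Both $Q$ and $Q^*$ converge to $Q_0$ as $s\downarrow0$. □

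Condition (I) was used only at the points $c_i$. Independence of the derivatives at a single interior point is therefore enough to produce a trap.

**5. Stability; density.** The preceding construction involves exact equations, but its conclusion does not require exact tuning.

THEOREM 5.1. *Let $Q$ be a strict trap with $J$ support points for the population likelihood of $Q^*$.*

(a) *The population likelihood of every distribution in some neighborhood of $Q^*$ has a strict trap with at most $J$ support points.*

(b) *For an independent sample from $f_{Q^*}$, almost surely the sample likelihood $\ell_n$ has, for all large $n$, a strict trap $Q_n$ with at most $J$ support points, and*
$$\max_{\mathscr M}\ell_n-\ell_n(Q_n)\to\Delta(Q)>0 .$$

PROOF. Let $\ell_n$ and $D_n$ correspond either to truths $Q_n^*\to Q^*$ or to the empirical distributions. Then $\ell_n$, $D_n$ and the first two $\theta$-derivatives of $D_n$ converge to their population counterparts uniformly on $\Omega\times\mathscr M$. In the first case this follows from $\int(H/h)|f_{Q_n^*}-p|\,d\nu\to0$. In the second it holds almost surely, by the uniform strong law for a continuous family with compact index set and integrable envelope (van der Vaart, 1998, Example 19.8).

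Choose disjoint closed balls $B_j$ in the interior of $\Omega$, centered at the support points of $Q$, on which $\nabla^2D(\cdot\,;Q)$ is negative definite. Let $U$ be their union and $\mathscr M(U)$ the distributions carried by $U$. Then $D(\cdot\,;Q)\le0$ on $U$, strictly so on its boundary, and $Q$ maximizes $\ell$ over $\mathscr M(U)$.

By strict concavity of the logarithm, every maximizer over $\mathscr M(U)$ has density $f_Q$, and hence the same gradient function as $Q$. Compactness of $\mathscr M(U)$ now gives:

> (5.1) If $Q'\in\mathscr M(U)$ and $\ell(Q')\to\ell(Q)$, then $D(\cdot\,;Q')\to D(\cdot\,;Q)$ uniformly on $\Omega$, together with two derivatives.

Let $Q_n$ maximize $\ell_n$ over $\mathscr M(U)$. Then $\ell(Q_n)\to\ell(Q)$, so $D_n(\cdot\,;Q_n)$ converges to $D(\cdot\,;Q)$ in the same sense. For large $n$ it therefore has negative definite Hessian on each $B_j$ and is negative on the boundary of $U$.

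By optimality, $D_n(\cdot\,;Q_n)\le0$ on $U$, with equality on the support of $Q_n$. Thus $Q_n$ has at most one support point in each ball, and that point is interior. Finally, $\max_{\mathscr M}\ell_n-\ell_n(Q_n)\to\Delta(Q)>0$, so $Q_n$ is a strict trap. □

COROLLARY 5.2. *Let $d\ge2$ and assume* (R) *and* (I). *The mixing distributions whose population likelihood has a strict trap form an open dense subset of $\mathscr M$. For each of them there is a $J$ such that, for every $m>J$, the $m$-component likelihood has a local maximum which is not global.*

PROOF. The set is open by Theorem 5.1(a). It is dense by Theorem 4.1, since distributions with finite interior support are dense in $\mathscr M$. □

**6. The EM algorithm.** In this section and the next, $f_\theta$ is the $N(\theta,I_d)$ density and $\Omega$ is any ball large enough to contain the relevant supports in its interior.

One step of the EM algorithm (Dempster, Laird and Rubin, 1977) from $Q'=\sum\pi_k\delta(\theta_k)$ multiplies $\pi_k$ by $1+D(\theta_k;Q')$. It moves $\theta_k$ to $M_{Q'}(\theta_k)$, where

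$$M_{Q'}(\theta)=\frac{\int x\,(f_\theta/f_{Q'})\,dP}{\int (f_\theta/f_{Q'})\,dP}=\theta+\nabla\log\{1+D(\theta;Q')\}.$$

The step does not decrease the likelihood, and the same is true if the weights are held fixed.

THEOREM 6.1. *Let $Q$ be a strict trap for the population likelihood of $Q^*$. There are a neighborhood $U$ of its support and an $\eta>0$ with the following property. For every $m$, if population EM starts from an $m$-point distribution $Q^{(0)}$ carried by $U$ with $\ell(Q^{(0)})>\ell(Q)-\eta$, then all iterates are carried by $U$ and satisfy*

$$\Delta(Q^{(t)})\ge\Delta(Q)>0 .$$

*Almost surely, the same holds for sample EM for all large $n$, simultaneously for all $m$ and all such starts. The weights may be either updated or held fixed.*

PROOF. The Jacobian of $M_Q$ at $\theta$ is the covariance matrix of the distribution proportional to $(f_\theta/f_Q)\,dP$, so it is positive semidefinite. At a support point of $Q$, the map $M_Q$ has a fixed point and its Jacobian is $I+\nabla^2D$. The eigenvalues there thus lie in $[0,1)$.

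Take the balls $B_j$ of Section 5 with a common radius $\rho$, so small that the Jacobian has norm at most $1-\kappa$ on them, for some $\kappa>0$. Then $M_Q$ maps $B_j$ into the concentric ball of radius $(1-\kappa)\rho$. By (5.1), we can choose $\eta$ so that

$$Q'\in\mathscr M(U),\quad \ell(Q')>\ell(Q)-2\eta\quad\Longrightarrow\quad \sup_U|M_{Q'}-M_Q|<\kappa\rho/2 .$$

For such $Q'$, the map $M_{Q'}$ sends each $B_j$ into itself. Since EM does not decrease $\ell$, induction shows that all iterates remain in $\mathscr M(U)$. On that set $\ell\le\ell(Q)$.

For large $n$, the sample likelihood is uniformly within $\eta/2$ of $\ell$, and the sample maps are uniformly within $\kappa\rho/2$ of the population maps. Sample EM then keeps $\ell(Q^{(t)})>\ell(Q)-2\eta$, and the same induction applies. □

For every $m\ge J$, these starting values include a nonempty open set of parameters. For all large $m$ they also include an open set of locations with equal weights, because $\ell$ is weakly continuous. A random start drawn from an everywhere positive density therefore fails with positive probability, however many components are used.

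**7. Inequalities for the residual.** Without spare components, a local maximum can be arbitrarily bad in a fixed dimension (Jin et al., 2016). A trap cannot, and the order of its worst possible residual can be determined.

THEOREM 7.1. *Consider the population likelihood in the $N(\theta,I_d)$ family.*

(a) *For every compactly supported $Q^*$, every trap satisfies $\Delta(Q)\le(d/2)\log2$.*

(b) *There is an absolute constant $c>0$ such that, for every $d\ge2$, some finitely supported $Q^*$ has a strict trap with $\Delta(Q)\ge cd$. The total variation distance between $f_Q$ and $f_{Q^*}$ is at least $1-e^{-cd}$.*

PROOF. (a) Write $Q=\sum\pi_j\delta(\theta_j)$ and $p_j=f_{\theta_j}p/f_Q$. Since $D(\theta_j;Q)=0$, each $p_j$ is a probability density. Also $\sum\pi_jp_j=p$, so

$$\Delta(Q)=\sum_j\pi_j\int p_j\log(p_j/f_{\theta_j}).$$

The Laplacian of $D$ at $\theta_j$ is nonpositive, which says that $\int|x-\theta_j|^2p_j\le d$.

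For a density $u$, let $I(u)=\int|\nabla\log u|^2u$. Stam's inequality (Stam, 1959; Carlen, 1991) states that $-\int u\log u\ge(d/2)\log\{2\pi e\,d/I(u)\}$. Therefore

$$\int p_j\log(p_j/f_{\theta_j})\le\frac d2\log(2\pi e)+\int p_j\log p_j\le\frac d2\log\frac{I(p_j)}d .$$

Let $(X,Y)$ be a random pair with $Y=\theta_j$ with probability $\pi_j$ and, given this, $X\sim p_j$. Then

$$\nabla\log p_j(x)=\nabla\log p(x)+\theta_j-E(Y\mid X=x).$$

Consequently,

$$\sum_j\pi_jI(p_j)=I(p)+E|Y-E(Y\mid X)|^2\le I(p)+E|Y-X|^2\le2d .$$

The last step uses $I(p)\le d$, which follows from convexity of Fisher information. Jensen's inequality completes the proof of (a).

(b) By Theorem 4.1, fix one truth with a strict trap in dimension two and one in dimension three. Form products of $\lfloor d/2\rfloor$ such truths, and of the corresponding traps, with total dimension $d$.

The function $1+D$ factors over the blocks. At each support point its gradient vanishes and its Hessian is block diagonal and negative definite. The product is thus a strict trap. Kullback–Leibler divergences add over the blocks, and the affinities $\int\sqrt{pf_Q}<1$ multiply. Total variation is at least one minus the affinity. □

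**8. Families without traps.** We close by showing that neither the condition $d\ge2$ nor condition (I) can simply be dropped.

The first result uses a sign counting argument of the kind found in Shaked (1980) and Lindsay and Roeder (1992). For finite normal mixtures, the absence of traps is contained in the univariate result cited in Section 1.

THEOREM 8.1. *Let $d=1$ and $f_\theta(x)=\exp\{\theta x-\kappa(\theta)\}$, where $\nu$ has infinite support. Then no population likelihood has a trap.*

PROOF. Let $Q\ne Q^*$ have interior support $\theta_1<\dots<\theta_J$, with $D=D'=0$ at these points. We show that $D''(\theta_J)>0$.

Regard $r=p-f_Q$ as a function on the whole line. It is the Laplace transform of the nonzero signed measure $e^{-\kappa}(Q^*-Q)$, which is nonnegative away from $J$ points. By Descartes' rule for Laplace transforms (Karlin, 1968), $r$ has at most $2J$ real zeros. It has at most $2J-1$ unless $Q^*$ has mass to the right of $\theta_J$.

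The conditions $D=D'=0$ say that the signed measure $(r/f_Q)\,d\nu$ annihilates

$$e^{\theta_1x},\ xe^{\theta_1x},\ \dots,\ e^{\theta_Jx},\ xe^{\theta_Jx}.$$

Append $x^2e^{\theta_Jx}$ to this list. A nonzero combination of its first $l+1$ members has at most $l$ real zeros, counted with multiplicity (Lindsay, 1983, Lemma 8.2).

Suppose $r$ changes sign at exactly $l$ points. Some nonzero combination $v$ of the first $l+1$ members vanishes at those points. These zeros are simple and $v$ has no others. Hence $vr$ has constant sign and finitely many zeros, and $\int vr/f_Q\,d\nu\ne0$.

This forces $l=2J$, with a nonzero coefficient of $x^2e^{\theta_Jx}$ in $v$. Normalize that coefficient to one. Since $l=2J$, the distribution $Q^*$ has mass to the right of $\theta_J$. Thus $r$ and $v$ are both positive for large $x$, and

$$0<\int vr/f_Q\,d\nu=e^{\kappa(\theta_J)}D''(\theta_J).\qquad\square$$

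When the variances of normal components are free, the heat equation relates their parameter derivatives, so (I) fails. The same equation excludes traps. Compare the splitting analysis of Fukumizu, Akaho and Amari (2003).

THEOREM 8.2. *Consider the normal family on $\mathbb R^k$ with free mean, and with covariance ranging over either all positive definite matrices or all positive multiples of the identity. Let $P$ be any distribution. If $Q$ has finite support and $D(\cdot\,;Q)\le0$ near that support, then $P$ has density $f_Q$.*

PROOF. Let $(a_0,\Sigma)$ be a support point, and put $u(a,v)=D((a,v\Sigma);Q)$. Near $(a_0,1)$ this function is finite, hence smooth, and it satisfies

$$\partial_vu=\tfrac12\sum_{i,j}\Sigma_{ij}\,\partial_{a_i}\partial_{a_j}u .$$

It has a local maximum of zero at $(a_0,1)$. By the strong maximum principle it vanishes at all nearby points with $v<1$.

Fix such a $v$. The measures $dP/f_Q$ and $dx$ then give the same integral to the $N(a,v\Sigma)$ density for an open set of $a$. They coincide by uniqueness of Laplace transforms. □

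REMARK. In a fixed dimension, the traps of Theorem 4.1 have closely spaced support points and small residuals, and the constant in Theorem 7.1(b) is not explicit. The density in Corollary 5.2 is topological. Theorem 6.1 gives a positive probability of failure from a random start, but no lower bound that is uniform in $m$. The results are thus compatible with the guarantees cited in Section 1 for well separated truths and for starts with full support. They do show that, under (R) and (I) with $d\ge2$, no inspection of $D$ near the fitted support can replace Lindsay's global inequality $D\le0$, even when the model is correct.

## REFERENCES

arXiv:2612.34252 (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. Preprint.

CARLEN, E. A. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* **101** 194–211.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

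DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

FAN, Z., SUN, Y., WANG, T. and WU, Y. (2023). Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Comm. Pure Appl. Math.* **76**.

FUKUMIZU, K., AKAHO, S. and AMARI, S. (2003). Critical lines in symmetry of mixture models and its application to component splitting. *Adv. Neural Inf. Process. Syst.* **15**.

JIN, C., ZHANG, Y., BALAKRISHNAN, S., WAINWRIGHT, M. J. and JORDAN, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Adv. Neural Inf. Process. Syst.* **29**.

KARLIN, S. (1968). *Total Positivity.* Stanford University Press.

KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems.* Interscience, New York.

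KATSEVICH, A. and BANDEIRA, A. S. (2023). Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.* **76**.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

LINDSAY, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17** 722–740.

LINDSAY, B. G. and ROEDER, K. (1992). Residual diagnostics for mixture models. *J. Amer. Statist. Assoc.* **87** 785–794.

ROSE, K., GUREWITZ, E. and FOX, G. C. (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* **65** 945–948.

SHAKED, M. (1980). On mixtures from exponential families. *J. Roy. Statist. Soc. Ser. B* **42** 192–198.

SREBRO, N. (2007). Are there local maxima in the infinite-sample likelihood of Gaussian mixture estimation? *Proc. 20th Conference on Learning Theory* 628–629.

STAM, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. and Control* **2** 101–112.

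VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

XU, W., FAZEL, M. and DU, S. S. (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *Adv. Neural Inf. Process. Syst.* **37**.

YAN, Y., WANG, K. and RIGOLLET, P. (2024). Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow. *Ann. Statist.* **52**.

ZHOU, M., XU, W., FAZEL, M. and DU, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. Preprint.
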